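\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\calC}{\mathcal C}
\newcommand{\calR}{\mathcal R}
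\DeclareMathOperator*{\E}{\mathbf E}

\title{Learning Threshold Networks and Linear Sketches\\ with Polylogarithmically Many Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function has a $k$-bit linear sketch if $f(x)=g(x_1a_1+\dots+x_na_n)$, where the $a_i$ lie in an abelian group of order at most $2^k$ and $g$ is arbitrary. Parities, symmetric juntas, and functions of a few integer linear forms are examples. We give three results on learning from quantum membership queries, to error $\eps$ under the uniform distribution on $\bits^n$.
\begin{enumerate}
\item Without knowing the group, the $a_i$, or $g$, we find a summary of $x$ with $\poly(k,\log(n/\eps))$ bits that determines $f(x)$ up to error $\eps$. This takes $\poly(k,\log(n/\eps))/\sqrt\eps$ queries.
\item If the group and $g$ are known, a bound of the same form holds for learning $f$.
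\item Every network of $s$ threshold and ReLU neurons with a Boolean output, of any depth and with arbitrary real weights, can be learned with $\poly(s,\log(n/\eps))/\sqrt\eps$ queries. The same holds under the Gaussian distribution with real queries. Classically, a single neuron requires $\Omega(n)$ queries.
\end{enumerate}
Thus the exponential query speedup that Krivcenko, Nguyen, and de Wolf found for Majority-juntas and for one Gaussian halfspace holds for all networks of polylogarithmic size. On the cube, learning networks requires $\Omega(s+\log n+1/\sqrt\eps)$ quantum queries, so the exponent of $\eps$ is optimal and the dependence on $s$ and $\log n$ is optimal up to a polynomial.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Threshold networks and linear sketches}

A \emph{network with $s$ neurons} maps an input $x$ to the numbers
\[
z_j=\psi_j\Big(\inner{w_j}{x}+\sum_{i<j}v_{ji}z_i-\theta_j\Big),\qquad j=1,\dots,s,
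\]
and outputs $z_s$. Each $\psi_j$ is the step function $t\mapsto\mathbf 1[t\ge0]$ or the ReLU $t\mapsto\max(t,0)$, and $\psi_s$ is the step function. All weights and thresholds are arbitrary reals. The case $s=1$ is a linear threshold function, or halfspace. Larger $s$ gives intersections of halfspaces, threshold circuits, and deep ReLU classifiers.

A network sees its input only through $s$ linear forms. The discrete version of this property is a \emph{$k$-bit linear sketch} (see, e.g., \cite{HLY}): a representation
\begin{equation}\label{eq:sketch}
f(x)=g(\phi(x)),\qquad \phi(x)=\sum_{i=1}^n x_ia_i\in G,
\end{equation}
where $G$ is an abelian group with $|G|\le2^k$ and $g:G\to\bits$ is arbitrary.

Classically, functions of a few linear forms have been studied both on the cube \cite{KOS,GKM} and under Gaussian inputs \cite{DKKTZ}. The number of membership queries needed is at least linear in $n$, because there are $n$ unknown coefficients and each answer is one bit.

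On the quantum side, Bernstein and Vazirani \cite{BV} learn a parity with one query. Fourier sampling also removes the dependence on $n$ for juntas \cite{AS} and Fourier-sparse functions \cite{ACLPW}. These classes have sketches over $\Z_2^k$, where $\phi$ respects the group structure of the cube. Period finding has been used to learn periodic neurons over $\R^n$ \cite{LGM}. For a general class of VC dimension $D$, Salmon, Strelchuk, and Gur \cite{SSG} give an $\widetilde O(D/\sqrt\eps)$ bound, but $D>n$ already for halfspaces.

Closest to this paper is the work of Krivcenko, Nguyen, and de Wolf \cite{KNW}. They learn a halfspace under the Gaussian distribution with $O(\log(n/\eps))$ real queries. They also learn the Majority of $r$ hidden variables with $O(\log r)$ Boolean queries, improving the $O(r^{1/4})$ bound of Belovs \cite{Bel}. The first algorithm needs a continuous domain and a flat decision boundary. The second is an explicit solution of the adversary program that relies on the nonzero weights being equal. We know of no polylogarithmic bound in the literature for a general halfspace on the cube, or for networks with several neurons.

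\subsection{Overview of our results}

We show that the exponential speedup needs neither continuity, nor symmetry, nor monotonicity. It is enough that $f$ has a short linear sketch over some abelian group. Table~\ref{tab} lists the resulting bounds, which the next three subsections explain.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Classical}&\multicolumn{2}{c|}{\textbf{Quantum}}\\ \cline{2-4}
&\emph{Lower}&\emph{Upper}&\emph{Lower}\\ \hline
Halfspaces, Gaussian \cite{KNW}&$\Omega(n\log(1/\eps))$&$O(\log(n/\eps))$&$\Omega(\log(n/\eps))$\\ \hline
Halfspaces, cube&$\Omega(n)$&$\poly(\log(n/\eps))/\sqrt\eps$&$\Omega(\log n+1/\sqrt\eps)$\\ \hline
$s$ neurons, cube&$\Omega(n)$&$\poly(s,\log(n/\eps))/\sqrt\eps$&$\Omega(s+\log n+1/\sqrt\eps)$\\ \hline
$k$-bit sketches, known $g$&$\Omega(n)$&$\poly(k,\log(n/\eps))/\sqrt\eps$&\\ \hline
\end{tabular}
\caption{Worst-case membership-query complexity of learning to error $\eps$. The upper bounds in the last three rows are the results of this paper.}
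\label{tab}
\end{table}

These are bounds on queries. The polynomials have large degrees, which we have not optimized, and the hypotheses are improper. Between queries the algorithms use exhaustive search, so they do not run in polynomial time. For threshold circuits of polynomial size, polynomial time is impossible if Learning with Errors is quantumly hard \cite{AGS}.

\subsection{Summarizing a linear sketch from Boolean membership queries}

A \emph{$K$-bit summary} is a map $\sigma$ on $\bits^n$ that takes at most $2^K$ values. It has \emph{error $\eps$ for $f$} if $f$ agrees with some function of $\sigma(x)$ on a $1-\eps$ fraction of inputs. Our main theorem finds such a map, as a classical description that can be evaluated without queries.

\paragraph{The Algorithm.}
Split the coordinates into a small set $U$ and its complement $Z$, and put $Z$ in uniform superposition. Take a path in $\bits^U$ along which $f$ changes value, and run binary search on it, measuring every answer. We call a family of such paths a \emph{ruler}. The search measures some function of $\phi(x_Z)$, and so creates uncertainty in the conjugate variable. We show that a small random set of the qubits then looks like
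\begin{equation}\label{eq:product}
\bigotimes_i\frac{\ket0+\chi(a_i)\ket1}{\sqrt2}
\end{equation}
for a random character $\chi$ of $G$, and that $\chi$ tends to distinguish the two ends of the step where the search stopped. For Majority, the search measures the Hamming weight and $\chi$ is uniformly random.

Each qubit in \eqref{eq:product} carries information about its own coefficient. From $\poly(k,\log n)$ such states we therefore learn something about all these coefficients at once. We use this to build a new ruler on fresh coordinates. Its steps are almost invisible to the characters produced so far, and its paths take every assignment to one of only $n^{O(k)}$ normal forms.

Now there are two cases. If $f$ rarely differs at the two ends of a path, then the normal form summarizes the fresh coordinates. Otherwise the new ruler can be used for binary search, and it produces characters that see what the earlier ones missed. The second case cannot occur $k+1$ times in a row, since that would give $k+1$ elements of $G$ with distinct subset sums.

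\begin{theorem}[Summarizing a linear sketch; Theorem~\ref{thm:summary}]\label{intro:summary}
Suppose $f:\bits^n\to\bits$ has a $k$-bit linear sketch. Given only $n$, $k$, and $\eps$, a quantum algorithm finds a $\poly(k,\log(n/\eps))$-bit summary with error $\eps$ for $f$, with probability at least $0.99$, using $\poly(k,\log(n/\eps))/\sqrt\eps$ membership queries.
\end{theorem}

Binary search followed by a measurement in a conjugate basis is also the pattern of the real-query algorithm of \cite{KNW}, which uses Jordan's gradient estimation \cite{Jor}. There the searched line has a known scale, whereas our rulers have steps of unknown size in an unknown group. The collapse we use is known in physics as spin squeezing by measurement \cite{KBM}. Bounding the size of a set with distinct subset sums is a standard device in additive combinatorics \cite{Cha,TV}.

\subsection{Learning from a summary}

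A summary does not tell us the values of $f$, and for unrestricted $g$ these amount to $2^k$ unknown bits. For a structured class, the remaining work does not depend on $n$ except through logarithms.

\paragraph{The Algorithm.}
We replace every input variable by a random literal on $m=\poly(k,\log(n/\eps))$ new variables. A few such subcubes meet almost all cells of the summary in adequate proportion. We learn $f$ on each subcube and label each cell by a majority vote.

\begin{theorem}[Learning a linear sketch; see Theorem~\ref{thm:learn}]\label{intro:learn}
Suppose $f$ has the form \eqref{eq:sketch}, where the $a_i$ are unknown and $(G,g)$ belongs to a known list of at most $2^b$ pairs. Then $f$ can be learned to error $\eps$ under the uniform distribution with $(1+b)\,\poly(k,\log(n/\eps))/\sqrt\eps$ quantum membership queries.
\end{theorem}

\subsection{Learning networks from membership queries}

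\paragraph{The Algorithm.}
A network with real weights need not have a short exact sketch. We show that it has an approximate one, which remains accurate when a random half of the input bits is set adversarially. The two theorems above tolerate this kind of approximation. The Gaussian case follows by writing each coordinate as a sum of many bits, which costs little because the dependence on the number of bits is polylogarithmic.

\begin{theorem}[Learning networks]\label{thm:networks}
Let $n\ge2$ and $0<\eps\le1/2$. Networks with $s$ neurons can be learned to error $\eps$ with
\[
\poly\big(s,\log(n/\eps)\big)\big/\sqrt\eps
\]
quantum membership queries. This holds under the uniform distribution on $\bits^n$ with Boolean queries, and under the standard Gaussian distribution on $\R^n$ with real queries.
\end{theorem}

\paragraph{Lower Bounds.}
Reductions from known lower bounds show that none of the three parameters can be dropped.

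\begin{theorem}[Quantum lower bound]\label{thm:lower}
There is a constant $c>0$ such that, for $2^{-n}\le\eps\le c$ and $1\le s\le2^n$, learning networks with $s$ neurons to error $\eps$ under the uniform distribution on $\bits^n$ requires $\Omega(s+\log n+1/\sqrt\eps)$ quantum membership queries.
\end{theorem}

Appendix~\ref{app} proves the classical $\Omega(n)$ bound. It also shows that the exponential speedup disappears under arbitrary distributions, and under a constant rate of corruption.

\section{Preliminaries}

\subsection{Basic notation}

Throughout, $n\ge2$, $0<\eps\le1/2$, and logarithms and the entropy $H$ are in base two. We write $\dist(f,h)=\Pr_x[f(x)\ne h(x)]$ for uniform $x$. A query is the map $\ket x\ket b\mapsto\ket x\ket{b\oplus f(x)}$. A learner must output a classical hypothesis of error at most $\eps$ with probability at least $2/3$.

For $U\subseteq[n]$ and $d\in\Z^U$, put $\phi(d)=\sum_{i\in U}d_ia_i$. For a nonempty set $S$, the state $\ket S$ is the normalized uniform superposition over $S$. The character group of $G$ is $\widehat G$. For a distribution $\nu$ on $\widehat G$ and $\gamma\in G$, define
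\[
\norm\gamma_\nu=\Big(\E_{\chi\sim\nu}|1-\chi(\gamma)|^2\Big)^{1/2}.
\]
Then $\norm{-\gamma}_\nu=\norm\gamma_\nu$ and $\norm{\gamma+\gamma'}_\nu\le\norm\gamma_\nu+\norm{\gamma'}_\nu$. For $W\subseteq[n]$, let $\ket{\chi_W}$ be the state \eqref{eq:product} on the qubits in $W$, and let
\[
\rho_{\nu,W}=\E_{\chi\sim\nu}\proj{\chi_W}.
\]

\subsection{Approximate sketches}

\begin{definition}\label{def:approx}
Given $f$ and a function $\tilde f=g\circ\phi$ with $|G|\le2^k$, define for $U\subseteq[n]$
\[
\err(U)=\max_{u\in\bits^U}\ \Pr_{z\in\bits^{[n]\setminus U}}\big[f(u,z)\ne\tilde f(u,z)\big].
\]
We call $\tilde f$ a \emph{$(k,\delta)$-sketch} of $f$ if $\E_U\err(U)\le\delta$ for a uniformly random subset $U$ of $[n]$.
\end{definition}

An exact sketch has $\delta=0$. By averaging, $\err(U)\le\err(U')$ whenever $U\subseteq U'$. Hence $\E\err(U)\le\delta$ also holds if $U$ contains each coordinate independently with probability at most $1/2$.

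\subsection{Standard tools}

\begin{fact}[Amplitude amplification and estimation \cite{BHMT}]\label{fact:aa}
Given a membership oracle for $A\subseteq\bits^n$ and $0<\alpha,\beta\le1/2$, each of the following takes $O(\log(1/\beta)/\sqrt\alpha)$ queries.
\begin{enumerate}
\item[(i)] Prepare $\ket A$ or report failure, where failure has probability at most $\beta$ if $A$ has density at least $\alpha$.
\item[(ii)] Distinguish density at most $\alpha$ from density at least $2\alpha$, with error probability at most $\beta$.
\end{enumerate}
\end{fact}

\begin{fact}[Sauer--Shelah \cite{Sau}]\label{fact:sauer}
A subset of $\bits^n$ that shatters no set of $D+1$ coordinates has at most $(n+1)^D$ elements.
\end{fact}

\begin{fact}[Small-set expansion {\cite[Chapter 9]{OD}}]\label{fact:sse}
If $S\subseteq\bits^n$ has density $\alpha$ and $x,x'$ are $\varrho$-correlated uniform strings, $-1\le\varrho\le1$, then $\Pr[x,x'\in S]\le\alpha^{2/(1+|\varrho|)}\le\alpha^{2-2|\varrho|}$.
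\end{fact}

The fidelity of two states is the largest overlap between purifications of them. It is multiplicative under tensor products. States with fidelity at least $2^{-\kappa/2}$ have trace distance at most $\sqrt{1-2^{-\kappa}}\le\sqrt\kappa$.

\section{Summarizing a linear sketch with a Boolean Oracle}\label{sec:summary}

This section proves the following precise form of Theorem~\ref{intro:summary}.

\begin{theorem}\label{thm:summary}
Suppose $f$ has a $(k,\eps/n^5)$-sketch, and let $\ell=k+\log(n/\eps)$. There is a quantum algorithm that, given $n,k,\eps$, makes $O(\ell^{38}/\sqrt\eps)$ queries to $f$ and with probability at least $0.99$ outputs an $O(\ell^{22})$-bit summary with error $\eps$ for $f$.
\end{theorem}

A sketch remains a sketch when $k$ is increased. After replacing $k$ by a number that is $O(\ell)$, we may assume that $n/\eps\le2^k$ and that $k$ is an integer exceeding a large absolute constant. If $n\le k^{22}$, the identity map is a valid summary, so we also assume $n>k^{22}$. Fix the sketch $\tilde f=g\circ\phi$, which appears only in the analysis, and set
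\[
\delta=\frac{\eps}{n^5},\qquad \eps_1=\frac{\eps}{4k^{20}},\qquad R=2^{11}k^6,\qquad L=2^{\lceil3\log n\rceil}.
\]

We construct rulers in Section~\ref{sec:rulers} and search along them in Section~\ref{sec:search}. Section~\ref{sec:characters} describes the resulting states, and Section~\ref{sec:decode} extracts from them the data for the next ruler. Section~\ref{sec:together} combines these steps.

\subsection{Rulers}\label{sec:rulers}

A \emph{labeling} of $U\subseteq[n]$ gives each $i\in U$ an element $c_i$ of an abelian group $\Gamma$ of order at most $2^k$, written multiplicatively. A \emph{move} is a vector $d\in\{-1,0,1\}^U$ with at most $k+1$ nonzero entries and $\prod_ic_i^{d_i}=1$. The zero vector is a move.

The next lemma is classical and uses no queries. It combines the relation between normal forms and shattering \cite{ARS} with random weights, as in the isolation lemma \cite{MVV}, to keep the paths short.

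\begin{lemma}[Normal forms]\label{lem:ruler}
For every labeling of $U$, one can assign to each $u\in\bits^U$ a path $u=u_0,u_1,\dots,u_L$ in $\bits^U$ such that every difference $u_{j+1}-u_j$ is a move, and the endpoint $\nf(u):=u_L$ takes at most $(n+1)^{2k}$ values.
\end{lemma}

\begin{proof}
We first find $\lambda\in\{1,\dots,n^2\}^U$ such that every $B\subseteq U$ of size $2k+1$ contains the support of a move $d$ with $\inner\lambda d\ne0$.

Fix $B$, and let $B_0\subseteq B$ be maximal among the sets whose subsets have pairwise distinct products of labels. Then $|B_0|\le k$. By maximality, for each $i\in B\setminus B_0$ there is a move $d^i$ supported on $B_0\cup\{i\}$ with $d^i_i=1$. Choose $\lambda$ uniformly at random and condition on its entries in $B_0$. The events $\inner\lambda{d^i}=0$ are then independent, and each has probability at most $n^{-2}$. So they all hold with probability at most $n^{-2k-2}$. There are at most $n^{2k+1}$ sets $B$, and a union bound gives the desired $\lambda$.

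Starting from $u$, repeatedly add the lexicographically first move that stays in $\bits^U$ and decreases $\inner\lambda\cdot$. This potential is an integer between $0$ and $n^3$, so the process stops within $n^3\le L$ steps. Pad the path with zero moves.

Suppose the set of endpoints shatters a set $B$ of size $2k+1$. Take a move $d$ supported in $B$ with $\inner\lambda d<0$, negating it if necessary. Some endpoint equals $1$ wherever $d_i=-1$ and $0$ wherever $d_i=1$. The process could have continued from that endpoint, a contradiction. Fact~\ref{fact:sauer} finishes the proof.
\end{proof}

A \emph{ruler} $\calR$ is a labeled set $U$ together with these paths. Writing $Z=[n]\setminus U$, we define its \emph{crossing probability} as
\[
P(\calR)=\Pr_{u\in\bits^U,\,z\in\bits^Z}\big[f(u,z)\ne f(\nf(u),z)\big].
\]
We call $\calR$ \emph{regular} if $P(\calR)\ge\eps_1$ and $\err(U)\le k^2\delta$.

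\subsection{Binary search in superposition}\label{sec:search}

Fix a ruler, and let $A_f=\{(u,z):f(u_0,z)\ne f(u_L,z)\}$. For $(u,z)\in A_f$, binary search uses $\log L$ further values of $f(u_j,z)$ to find an index $j$ with $f(u_j,z)\ne f(u_{j+1},z)$. The \emph{record} $\omega_f(u,z)$ consists of $u$, the value $f(u_0,z)$, and these answers. For each $u$ there are at most $2L$ records.

The procedure $\mathsf{Search}(\calR)$ prepares $\ket{A_f}$ using Fact~\ref{fact:aa}(i) with $\alpha=\eps_1$ and $\beta=2^{-k}$. It then computes and measures the record, and returns the qubits in $Z$. If the preparation fails, it returns $\ket{0\cdots0}$. It makes $O(k/\sqrt{\eps_1})$ queries.

We analyze it by comparison with the same search run on $\tilde f$. Let $p$ be the distribution of $\omega_{\tilde f}(u,z)$ for uniform $(u,z)\in A_{\tilde f}$. For a record $\omega$ in the support of $p$, let $S_\omega$ be the set of $z$ that produce it.

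\begin{lemma}[Output of the search]\label{lem:search}
Let $\calR$ be regular.
\begin{enumerate}
\item[(i)] The output of $\mathsf{Search}(\calR)$ is within trace distance $O(k^{-11})$ of $\E_{\omega\sim p}\proj{S_\omega}$.
\item[(ii)] $\E_{\omega\sim p}\log(2^{|Z|}/|S_\omega|)=O(k)$.
\item[(iii)] For each $\omega$ in the support of $p$, there are a set $C_\omega\subseteq G$ and a move $d_\omega$ of $\calR$ such that
\[
S_\omega=\{z:\phi(z)\in C_\omega\},\qquad \big(C_\omega+\phi(d_\omega)\big)\cap C_\omega=\emptyset.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $P=P(\calR)$. Let $e$ be the fraction of pairs $(u,z)$ for which $f(u_j,z)\ne\tilde f(u_j,z)$ for some $j$. Then
\[
e\le(L+1)\,\err(U)\le2n^3k^2\delta=8k^{22}\eps_1/n^2\le8k^{-22}P.
\]
On all other pairs, $f$ and $\tilde f$ agree about membership in $A$ and about the record. In particular, the density $\tilde P$ of $A_{\tilde f}$ satisfies $|\tilde P-P|\le e$. The state before the measurement is $|A_f|^{-1/2}\sum_{(u,z)\in A_f}\ket{\omega_f(u,z)}\ket z$. Its overlap with the corresponding state for $\tilde f$ is at least $(P-e)/(P+e)\ge1-2e/P$. The trace distance is thus at most $2\sqrt{e/P}=O(k^{-11})$. A failed preparation adds at most $2^{-k}$.

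(ii) We have $p(\omega)=|S_\omega|/(2^n\tilde P)$, and there are at most $2L\cdot2^{|U|}$ records. Hence
\[
\E_{\omega\sim p}\frac{2^{|Z|}}{|S_\omega|}\le\frac{2L}{\tilde P}\le\frac{4L}{\eps_1}=2^{O(k)}.
\]
Now apply Jensen's inequality.

(iii) The record specifies $u$, the set of indices $j$ that were examined, including $0$ and $L$, and the answer $b_j$ at each of them. Let $C_\omega$ consist of the $\gamma\in G$ with $g(\phi(u_j)+\gamma)=b_j$ for all these $j$. Then $z\in S_\omega$ if and only if $\phi(z)\in C_\omega$. The search ends at two examined indices $j,j+1$ with $b_j\ne b_{j+1}$. Put $d_\omega=u_{j+1}-u_j$. For $\gamma\in C_\omega$,
\[
g\big(\phi(u_j)+\gamma+\phi(d_\omega)\big)=g\big(\phi(u_{j+1})+\gamma\big)=b_{j+1}\ne b_j,
\]
so $\gamma+\phi(d_\omega)\notin C_\omega$.
\end{proof}

\subsection{Mixtures of character states}\label{sec:characters}

We next show that most small marginals of $\ket{S_\omega}$ are close to one and the same mixture of the states \eqref{eq:product}. The use of entropy is in the spirit of information-theoretic de Finetti theorems \cite{BH}. Here the group structure gives a bound in trace distance with no dependence on the number of qubits kept.

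\begin{lemma}[Character mixtures]\label{lem:characters}
Let $C\subseteq G$, and suppose $S=\{z\in\bits^Z:\phi(z)\in C\}$ is nonempty. There are a distribution $\nu_S$ on $\widehat G$ and numbers $\kappa_S(W)\ge0$, for $W\subseteq Z$, with the following properties.
\begin{enumerate}
\item[(i)] The marginal of $\ket S$ on $W$ has fidelity at least $2^{-\kappa_S(W)/2}$ with $\rho_{\nu_S,W}$.
\item[(ii)] For pairwise disjoint sets $W_j\subseteq Z$, we have $\sum_j\kappa_S(W_j)\le k+\log(2^{|Z|}/|S|)$.
\item[(iii)] If $(C+\gamma)\cap C=\emptyset$, then $\norm\gamma_{\nu_S}=\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be uniform in $S$, let $\mu$ be the distribution of $\phi(z)$, and put $F=\sqrt\mu$. This is a unit vector in $\mathbb C^G$. Expand it as $F(b)=|G|^{-1/2}\sum_\chi\widehat F(\chi)\chi(b)$, and define
\[
\nu_S(\chi)=|\widehat F(\chi)|^2,\qquad\kappa_S(W)=|W|-H(z_W\mid\phi(z)).
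\]

(i) For $v\in\bits^W$ and $b\in G$, let
\[
Q(v,b)=\Pr[z_W=v,\ \phi(z_{Z\setminus W})=b],\qquad Q'(v,b)=2^{-|W|}\mu(b+\phi(v)).
\]
Membership in $S$ depends only on $z_W$ and $\phi(z_{Z\setminus W})$. Therefore $\ket S=\sum_{v,b}\sqrt{Q(v,b)}\ket v\ket{T_b}$, where $T_b$ is the set of assignments to $Z\setminus W$ with sum $b$. The states $\ket{T_b}$ for nonempty $T_b$ are orthonormal. So $\sum_{v,b}\sqrt{Q(v,b)}\ket v\ket b$ purifies the marginal of $\ket S$ on $W$. On the other hand,
\[
\sum_{v,b}\sqrt{Q'(v,b)}\ket v\ket b=\sum_\chi\widehat F(\chi)\,\ket{\chi_W}\otimes\Big(|G|^{-1/2}\sum_b\chi(b)\ket b\Big),
\]
which purifies $\rho_{\nu_S,W}$ by orthogonality of characters.

Under the bijection $(v,b)\mapsto(v,b+\phi(v))$, the distribution $Q$ becomes the law of $(z_W,\phi(z))$, and $Q'$ becomes the product of the uniform distribution with $\mu$. Their relative entropy is thus $|W|+H(\phi(z))-H(z_W,\phi(z))=\kappa_S(W)$. By Jensen's inequality, the overlap of the two purifications is
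\[
\E_Q\sqrt{Q'/Q}\ge2^{-\kappa_S(W)/2}.
\]

(ii) By subadditivity of conditional entropy,
\[
\sum_j\kappa_S(W_j)\le|Z|-H(z\mid\phi(z))=|Z|-\log|S|+H(\phi(z)),
\]
and $H(\phi(z))\le k$.

(iii) Since $F$ is supported on $C$, Plancherel's identity gives $\E_{\chi\sim\nu_S}\chi(\gamma)=\sum_bF(b)F(b+\gamma)=0$. Hence $\norm\gamma_{\nu_S}^2=2$.
\end{proof}

\subsection{Decoding a labeling}\label{sec:decode}

Measuring $R$ copies of $\rho_{\nu,W}$ gives, for each coordinate $i$, a noisy version of $(\chi_1(a_i),\dots,\chi_R(a_i))$. The noise in each entry is of constant size, and the characters are unknown. However, all these vectors lie in one small group, and we can search for that group.

\begin{lemma}[Decoding]\label{lem:decode}
There is a procedure, depending only on $k$ and $W$, that turns $R$ copies of $\rho_{\nu,W}$ into a labeling of $W$. For every $\nu$, with probability at least $1-2^{-k}$, there is a set $B\subseteq W$ with $|B|\le2R$ such that every move $d$ whose support avoids $B$ satisfies $\norm{\phi(d)}_\nu^2\le k^{-3}$.
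\end{lemma}

\begin{proof}
We may regard the copies as product states \eqref{eq:product} for independent $\chi_1,\dots,\chi_R\sim\nu$. In this proof, inner products and norms on $\mathbb C^R$ are averages over the $R$ entries. Put $\eta=1/(64k^5)$, so that $\eta R=32k$.

Let $\mathcal G$ be the family of subgroups of $\{\zeta\in\mathbb C:|\zeta|=1\}^R$ of order at most $2^k$. Each is the image of an abelian group of order at most $2^k$ under $R$ characters. There are at most $N$ abelian groups of order $N$, so $|\mathcal G|\le4^k2^{kR}\le e^{kR}$. The vectors $c_i^*=(\chi_r(a_i))_{r\le R}$ all lie in one member $\Gamma^*$ of $\mathcal G$, namely the image of $G$.

\emph{The procedure.} Measure each qubit in the Pauli $X$ or $Y$ basis, chosen independently at random. Multiply the $\pm1$ outcome by $2$ in the first case and by $2\sqrt{-1}$ in the second. This gives a vector $y_i\in\mathbb C^R$ for each $i\in W$. Given the characters, all entries are independent and $\E y_i=c_i^*$. Define
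\[
\score_i(\Gamma)=\max_{c\in\Gamma}\re\inner c{y_i}.
\]
Call $\Gamma\in\mathcal G$ \emph{admissible} if, for every $\Gamma'\in\mathcal G$, fewer than $R$ coordinates have $\score_i(\Gamma')>\score_i(\Gamma)+\eta$. Choose an admissible $\Gamma$, or the trivial group if there is none. Label $i$ by an element $c_i\in\Gamma$ attaining $\score_i(\Gamma)$.

\emph{Few coordinates are misleading.} Condition on the characters. Call $i$ \emph{misleading for $\Gamma$} if some $c\in\Gamma$ satisfies
\begin{equation}\label{eq:mislead}
\re\inner{c-c_i^*}{y_i}>\eta-\tfrac14\norm{c-c_i^*}^2.
\end{equation}
This is impossible for $c=c_i^*$. For any other $c$, put $t=\norm{c-c_i^*}$. The left side of \eqref{eq:mislead} has mean $-t^2/2$, so \eqref{eq:mislead} requires a deviation above $\eta+t^2/4\ge t\sqrt\eta$. The left side is a sum of $R$ independent terms, whose ranges have squared lengths summing to at most $16t^2/R$. By Hoeffding's inequality, \eqref{eq:mislead} has probability at most $e^{-\eta R/8}=e^{-4k}$.

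Different coordinates are independent. So a fixed $\Gamma$ has $R$ or more misleading coordinates with probability at most $(n2^ke^{-4k})^R\le e^{-2kR}$. Except with probability $e^{-kR}$, every $\Gamma\in\mathcal G$ therefore has fewer than $R$ of them. Assume this from now on.

\emph{Most labels are accurate.} If $\score_i(\Gamma')>\score_i(\Gamma^*)+\eta$, then $i$ is misleading for $\Gamma'$. Hence $\Gamma^*$ is admissible, and the procedure chooses an admissible $\Gamma$. Let $B$ consist of the coordinates that are misleading for $\Gamma$ or have $\score_i(\Gamma^*)>\score_i(\Gamma)+\eta$. Then $|B|\le2R$, and for $i\notin B$,
\[
-\eta\le\re\inner{c_i-c_i^*}{y_i}\le\eta-\tfrac14\norm{c_i-c_i^*}^2.
\]
Thus $\norm{c_i-c_i^*}\le\sqrt{8\eta}$.

Let $d$ be a move whose support avoids $B$. All entries of the $c_i$ and $c_i^*$ have modulus one. Replacing the at most $k+1$ factors one at a time gives
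\begin{equation}\label{eq:empirical}
\frac1R\sum_{r=1}^R|1-\chi_r(\phi(d))|^2=\Big\lVert\prod_ic_i^{d_i}-\prod_i(c_i^*)^{d_i}\Big\rVert^2\le8\eta(k+1)^2\le\frac1{2k^3}.
\end{equation}

\emph{From the sample to $\nu$.} Finally, use the randomness of the characters. If $\norm\gamma_\nu^2>k^{-3}$, the multiplicative Chernoff bound shows that $\frac1R\sum_r|1-\chi_r(\gamma)|^2\le1/(2k^3)$ has probability at most $e^{-R/(32k^3)}=e^{-64k^3}$. Take a union bound over $\gamma\in G$. Outside this event, \eqref{eq:empirical} implies $\norm{\phi(d)}_\nu^2\le k^{-3}$. The total failure probability is at most $e^{-kR}+2^ke^{-64k^3}\le2^{-k}$.
\end{proof}

The procedure cannot identify $B$. We will avoid $B$ by using the labels only on a sparse random subset of $W$.

\subsection{Putting everything together}\label{sec:together}

The algorithm works in phases. A phase receives a set $V\subseteq[n]$ of coordinates that have not yet been summarized, with $|V|>k^{19}$.

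\paragraph{One phase.}
Give each $i\in V$ an independent uniform color in $\{0,\dots,k^{10}-1\}$, and mark it independently with probability $k^{-8}$. Let $W_t$ be the set of coordinates of color $t$, and let $U_t$ be its marked subset. For $t=0,1,\dots,k$, do the following.
\begin{enumerate}
\item If $t=0$, label $W_0$ by the trivial group. Otherwise, repeat $R$ times: choose $j<t$ uniformly, run $\mathsf{Search}(\calR_j)$, and keep the qubits in $W_t$. Apply Lemma~\ref{lem:decode} to these $R$ states to label $W_t$.
\item Restrict the labeling to $U_t$, and let $\calR_t$ be the ruler on $U_t$ given by Lemma~\ref{lem:ruler}.
\item Use Fact~\ref{fact:aa}(ii) with $\beta=2^{-k}$ to test whether $P(\calR_t)\le\eps_1$ (``small'') or $P(\calR_t)\ge2\eps_1$ (``large''). If the answer is ``small'', end the phase and return $\calR_t$.
\end{enumerate}
If all $k+1$ answers are ``large'', the phase returns nothing.

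\begin{lemma}[Progress]\label{lem:phase}
With probability at least $1/2$, a phase returns a ruler on at least $|V|/(2k^{18})$ coordinates.
\end{lemma}

\begin{proof}
\emph{Regularity.} Each $U_t$ contains each element of $V$ independently with probability $k^{-18}$. By the Chernoff bound, $|U_t|\ge|V|/(2k^{18})$ except with probability $e^{-k/8}$. By Definition~\ref{def:approx} and Markov's inequality, $\err(U_t)\le k^2\delta$ except with probability $k^{-2}$. So, except with probability $O(1/k)$, all the sets $U_0,\dots,U_k$ are large enough, and every ruler that receives the answer ``large'' is regular.

\emph{New moves are almost invisible to earlier rulers.} Fix $t\ge1$. Condition on everything before step $t$, and suppose that $\calR_0,\dots,\calR_{t-1}$ are regular. Let $p_j$ be the record distribution of $\calR_j$ from Section~\ref{sec:search}, and put
\[
\nu_j=\E_{\omega\sim p_j}\nu_{S_\omega},\qquad\nu=\frac1t\sum_{j<t}\nu_j.
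\]
We claim that, except with probability $O(k^{-3/2})$,
\begin{equation}\label{eq:sound}
\norm{\phi(d)}_{\nu_j}\le1/k\qquad\text{for every move $d$ of $\calR_t$ and every $j<t$.}
\end{equation}

By Lemma~\ref{lem:search}(i), at a cost of $O(Rk^{-11})=O(k^{-5})$ in trace distance, we may suppose that the $R$ searches return $\ket{S_1},\dots,\ket{S_R}$. Here each $S_r$ is an independent copy of $S_\omega$ for uniform $j<t$ and $\omega\sim p_j$, and is independent of $W_t$.

The earlier steps used only the colors below $t$. So the remaining $k^{10}-t$ color classes are identically distributed, pairwise disjoint, and disjoint from $U_0,\dots,U_{t-1}$. Lemmas~\ref{lem:characters}(ii) and~\ref{lem:search}(ii) give
\[
\E\kappa_{S_r}(W_t)\le\frac{O(k)}{k^{10}-t}=O(k^{-9}).
\]
By Lemma~\ref{lem:characters}(i), given $W_t$ and the sets $S_r$, the kept qubits are within trace distance $(\sum_r\kappa_{S_r}(W_t))^{1/2}$ of $\bigotimes_r\rho_{\nu_{S_r},W_t}$. The expectation of this distance is $O(\sqrt{Rk^{-9}})=O(k^{-3/2})$. Averaged over the $S_r$, the latter state is exactly $\rho_{\nu,W_t}^{\otimes R}$.

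The conclusion of Lemma~\ref{lem:decode} therefore holds except with probability $O(k^{-3/2})$. The marks in $W_t$ are independent of the labeling, so $U_t$ meets the exceptional set $B$ with probability at most $2Rk^{-8}=O(k^{-2})$. If it does not, every move $d$ of $\calR_t$ satisfies $\norm{\phi(d)}_{\nu_j}^2\le t\,\norm{\phi(d)}_\nu^2\le k^{-2}$. This proves the claim.

\emph{There cannot be $k+1$ rulers.} By a union bound over $t$, the following holds except with probability $O(k^{-1/2})\le1/2$: the sets $U_t$ are large enough, and if the phase returns nothing, then $\calR_0,\dots,\calR_k$ are regular and \eqref{eq:sound} holds for all $t$. We show that this last situation is impossible.

Choose moves $d_k,d_{k-1},\dots,d_0$ in this order, where $d_j$ is a move of $\calR_j$. Suppose $d_t$ has been chosen for all $t>j$. By \eqref{eq:sound} and Jensen's inequality,
\[
\E_{\omega\sim p_j}\sum_{t>j}\norm{\phi(d_t)}_{\nu_{S_\omega}}\le\sum_{t>j}\norm{\phi(d_t)}_{\nu_j}\le1.
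\]
Fix a record $\omega$ for which the inner sum is at most $1$. Put $d_j=d_\omega$, and write $\norm\cdot_{(j)}$ for $\norm\cdot_{\nu_{S_\omega}}$. Lemmas~\ref{lem:search}(iii) and~\ref{lem:characters}(iii) then give
\begin{equation}\label{eq:dominate}
\norm{\phi(d_j)}_{(j)}=\sqrt2>\sum_{t>j}\norm{\phi(d_t)}_{(j)}.
\end{equation}
Since $|G|<2^{k+1}$, two subset sums of $\phi(d_0),\dots,\phi(d_k)$ coincide. So $\sum_te_t\phi(d_t)=0$ for some nonzero $e\in\{-1,0,1\}^{k+1}$. For the least $j$ with $e_j\ne0$, the triangle inequality for $\norm\cdot_{(j)}$ contradicts \eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Start with $V=[n]$ and run up to $k^{20}$ phases. Whenever a phase returns a ruler, store it and delete its coordinates from $V$. Stop as soon as $|V|\le k^{19}$.

Since $\ln n\le k$, it suffices that $2k^{19}$ phases succeed in the sense of Lemma~\ref{lem:phase}. Each phase does so with probability at least $1/2$, given the past. Moreover, the probability that any test errs is at most $k^{20}(k+1)2^{-k}$. As $k$ is large, with probability at least $0.99$ we reach $|V|\le k^{19}$ and every stored ruler has crossing probability at most $2\eps_1$. Assume this event.

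Let the stored rulers have coordinate sets $U^1,\dots,U^J$ and endpoint maps $\nf_1,\dots,\nf_J$, where $J\le k^{20}$. These sets and $V$ partition $[n]$. Output
\[
\sigma(x)=\big(\nf_1(x_{U^1}),\dots,\nf_J(x_{U^J}),\,x_V\big).
\]
By Lemma~\ref{lem:ruler}, this is a summary with at most $2kJ\log(n+1)+k^{19}=O(k^{22})$ bits.

To bound its error, let $x$ be uniform, and let $x'$ be uniform subject to $\sigma(x')=\sigma(x)$. The pairs $(x_{U^j},x'_{U^j})$ are independent of each other and of $x_V$, and they have uniform marginals. Change $x$ into $x'$ one block at a time. Every intermediate string is uniform. The strings before and after the $j$th change become equal when $\nf_j$ is applied to their $j$th blocks, so $f$ differs on them with probability at most $4\eps_1$. Hence
\[
\Pr[f(x)\ne f(x')]\le4J\eps_1\le\eps.
\]
If $f$ has mean $q$ on a cell of $\sigma$, then its majority value on that cell has error $\min(q,1-q)\le2q(1-q)$. Averaging over cells shows that $\sigma$ has error at most $\eps$.

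A phase makes at most $(k+1)(R+1)=O(k^7)$ searches and tests, each using $O(k/\sqrt{\eps_1})=O(k^{11}/\sqrt\eps)$ queries. The total over $k^{20}$ phases is $O(k^{38}/\sqrt\eps)$.
\end{proof}

\section{Learning from a summary}\label{sec:learn}

An \emph{$m$-variable projection} is a map $\pi:\bits^m\to\bits^n$ of the form $\pi(y)_i=r_i\oplus y_{j(i)}$, with $r\in\bits^n$ and $j(i)\in[m]$. In a random projection, all the $r_i$ and $j(i)$ are independent and uniform. For a class $\calC$, let $\calC^{(m)}$ be the set of all functions $f\circ\pi$ with $f\in\calC$ and $\pi$ an $m$-variable projection.

\subsection{Random subcubes}

Hypercontractivity is known to make random subcubes of this kind good samplers \cite{ABPSS}. We need a multiplicative guarantee for very small sets.

\begin{lemma}\label{lem:subcube}
Let $S\subseteq\bits^n$ have density $\alpha>0$, and let $m\ge4\ln^2(1/\alpha)$. With probability at least $1/16$, a random $m$-variable projection satisfies $\Pr_y[\pi(y)\in S]\ge\alpha/2$.
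\end{lemma}

\begin{proof}
Let $X=\Pr_y[\pi(y)\in S]$, so that $\E X=\alpha$. For fixed $y,y'$, the strings $\pi(y),\pi(y')$ are uniform and $\varrho$-correlated, where $\varrho=1-2|y\oplus y'|/m$. For random $y,y'$, this $\varrho$ is an average of $m$ independent signs. By Fact~\ref{fact:sse},
\[
\E X^2\le\alpha^2\E e^{2|\varrho|\ln(1/\alpha)}\le2\alpha^2e^{2\ln^2(1/\alpha)/m}\le4\alpha^2.
\]
The Paley--Zygmund inequality gives $\Pr[X\ge\alpha/2]\ge1/16$.
\end{proof}

\subsection{Putting everything together}

\begin{theorem}\label{thm:learn}
Let $\calC$ be a known class in which every function has a $(k,\eps/n^6)$-sketch, and let $\ell=k+\log(n/\eps)$. For some $m=\poly(\ell)$, the class can be learned to error $\eps$ under the uniform distribution with
\[
\poly(\ell)\,\big(1+\log|\calC^{(m)}|\big)\big/\sqrt\eps
\]
quantum membership queries.
\end{theorem}

\begin{proof}
Put $T=\lceil16\ln(1000/\eps)\rceil$ and $\eps_0=\eps/(1000T)$. We first obtain a $K$-bit summary $\sigma$ with error $\eps_0$, where $K=\poly(\ell)$. If $n<1000T$, take the identity map. Otherwise $\eps/n^6\le\eps_0/n^5$, and Theorem~\ref{thm:summary} applies. Fix $h^*$ with $\dist(f,h^*\circ\sigma)\le\eps_0$. Set $m=\lceil4(K+\log(1/\eps_0))^2\rceil$, and draw independent random $m$-variable projections $\pi_1,\dots,\pi_T$.

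Learn each $f\circ\pi_t$ to error $\eps_0$ by the halving algorithm \cite{Lit} with quantum search. That is, keep the members of $\calC^{(m)}$ that are consistent with the values found so far, and use Fact~\ref{fact:aa}(i) with $\alpha=\eps_0$ to look for a point where their majority vote is wrong. Such a point eliminates at least half of them. If none is found, let $h_t$ be the majority vote. There are at most $1+\log|\calC^{(m)}|\le2^{m+1}$ rounds. With $\beta=2^{-m-1}/(100T)$, all the $h_t$ have error at most $\eps_0$ with probability at least $0.99$, and the number of queries is as claimed.

Each pair $(t,y)$ now casts the vote $h_t(y)$, with weight $2^{-m}$, in the cell of $\sigma$ that contains $\pi_t(y)$. Let $h$ give each cell its weighted majority vote, with ties broken arbitrarily. Output $h\circ\sigma$.

Cells of density below $\eps_02^{-K}$ have total density at most $\eps_0$. Call any other cell \emph{missed} if its votes weigh less than half its density. By Lemma~\ref{lem:subcube}, this happens with probability at most $(15/16)^T\le\eps/1000$. So with probability at least $0.99$, the missed cells have total density at most $\eps/10$.

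Each point $\pi_t(y)$ is uniformly distributed. So with probability at least $0.99$, the pairs $(t,y)$ with $f(\pi_t(y))\ne h^*(\sigma(\pi_t(y)))$ have total weight at most $100T\eps_0$. The votes that disagree with $h^*$ then weigh at most $101T\eps_0$. If $h\ne h^*$ on a cell that is neither small nor missed, then such votes in that cell weigh at least a quarter of its density. Altogether, with probability at least $0.96$,
\[
\dist(f,h\circ\sigma)\le\eps_0+\eps_0+\eps/10+404T\eps_0<\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:learn}]
Since $\pi(y)_i=r_i+(1-2r_i)y_{j(i)}$, we have $\phi(\pi(y))=a_0'+\sum_{j=1}^my_ja_j'$ for some $a'_0,\dots,a'_m\in G$. Hence $\log|\calC^{(m)}|\le b+k(m+1)$, and Theorem~\ref{thm:learn} applies.
\end{proof}

\section{Learning networks with a Membership Oracle}

\subsection{Sketches for real weights}

The next lemma combines the elementary form of the inverse Littlewood--Offord argument \cite{TV} with a barycentric spanner \cite{AK}. The number of halfspaces enters only through its logarithm.

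\begin{lemma}\label{lem:real}
Let $f:\bits^n\to\bits$ be a Boolean function of $M$ halfspaces whose weight vectors span a space of dimension at most $s$. For every $0<\delta\le1/2$, it has a $(k,\delta)$-sketch with $k=O(s\log(M/\delta)\log(ns))$.
\end{lemma}

\begin{proof}
By moving the thresholds slightly, we may assume that for some $\tau_0>0$, each halfspace $(w,\theta)$ satisfies $|\inner wx-\theta|\ge\tau_0$ on the whole cube. Let $q=\lceil\log_{4/3}(M/\delta)\rceil$. For a weight vector $w$ and $I\subseteq[n]$, define
\[
\mathrm{gap}_w(I)=\min_{0\ne d\in\{-1,0,1\}^I}|\inner wd|,\qquad\tau(w)=\max\Big(\{\tau_0\}\cup\{\mathrm{gap}_w(I):|I|=q\}\Big),
\]
with $\mathrm{gap}_w(\emptyset)=\infty$.

\emph{One weight vector.} Let $I$ be maximal with $\mathrm{gap}_w(I)>\tau(w)$. The gap does not decrease on passing to a subset, so $|I|<q$. By maximality, every weight can be written as
\[
w_i=\sum_{j\in I}m_{ij}w_j+e_i,\qquad m_{ij}\in\{-1,0,1\},\quad|e_i|\le\tau(w).
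\]
Round each $e_i$ to the nearest multiple of $\tau(w)/(2ns)$. This gives a vector $w'$ with $\norm{w-w'}_1\le\tau(w)/(4s)$. It is a real combination of at most $q$ integer vectors whose entries have absolute value at most $2ns$.

\emph{All weight vectors.} Among the normalized vectors $w/\tau(w)$, choose a basis $w^j/\tau(w^j)$ of their span whose parallelepiped has the largest volume. By Cramer's rule, each weight vector satisfies $w/\tau(w)=\sum_j\xi_jw^j/\tau(w^j)$ with $|\xi_j|\le1$. Replace each of the at most $s$ vectors $w^j$ in this expression by its approximation. We get $\tilde w$ with $\norm{w-\tilde w}_1\le\tau(w)/4$, and all the $\tilde w$ are combinations of one list of at most $sq$ integer vectors.

Let $\phi(x)$ list the inner products of $x$ with these integer vectors, modulo $4n^2s+1$. The inner products have absolute value at most $2n^2s$, so $\phi(x)$ determines every $\inner{\tilde w}x$. Let $\tilde f$ be $f$ with every $w$ replaced by $\tilde w$. It is a function of $\phi$, and the group has order at most $(4n^2s+1)^{sq}$.

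\emph{The error.} If $f(x)\ne\tilde f(x)$, then some halfspace has $|\inner wx-\theta|\le\tau(w)/4$. This is impossible if $\tau(w)=\tau_0$. Otherwise, fix $J$ with $|J|=q$ and $\mathrm{gap}_w(J)=\tau(w)$. For any $U$ and any values of the coordinates outside $J\setminus U$, at most one assignment to $J\setminus U$ satisfies the inequality. So this halfspace contributes at most $2^{-|J\setminus U|}$ to $\err(U)$. For uniform $U$ the expectation of this is $(3/4)^q\le\delta/M$. Summing over the halfspaces proves the lemma.
\end{proof}

\subsection{Putting everything together}\label{sec:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
\emph{The cube.} Fix which of the first $j-1$ neurons receive a nonnegative input. The input to neuron $j$ then becomes an affine function of $x$, whose linear part lies in the span of $w_1,\dots,w_s$. Over all $j$ and all such patterns, this defines fewer than $2^s$ halfspaces. By induction on $j$, their values determine the true pattern, and hence the output. Lemma~\ref{lem:real} gives a $(k,\eps/n^6)$-sketch with
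\[
k=O\big(s\,(s+\log(n/\eps))\log(ns)\big).
\]

An $m$-variable projection of a network is again a network with $s$ neurons. Goldberg and Jerrum \cite{GJ} show that a class with $D$ real parameters, evaluated by at most $t$ arithmetic operations and comparisons, has VC dimension $O(Dt)$. Here $D,t=O(s(m+s))$, counting one extra parameter per neuron for its type. Fact~\ref{fact:sauer}, applied to truth tables of length $2^m$, gives $\log|\calC^{(m)}|=\poly(s,m)$. Now apply Theorem~\ref{thm:learn}.

\emph{The Gaussian distribution.} Let $N=\lceil(C2^sn/\eps)^2\rceil$ for a large constant $C$. For $b\in\bits^{n\times N}$, define $x(b)_i=(2\sum_jb_{ij}-N)/\sqrt N$. Then $b\mapsto f(x(b))$ is a network with $s$ neurons on $nN$ bits, and we can query it. Learn it to error $\eps/4$. Since $\log(nN)=O(s+\log(n/\eps))$, the query bound keeps its form.

Label each point $v$ of the lattice $\{(2j-N)/\sqrt N:j\in\Z\}^n$ by the majority value of the learned hypothesis on $\{b:x(b)=v\}$, or by $0$ if this set is empty. The target is constant on each such set, so these labels have error at most $\eps/2$ under the law of $x(b)$. On input $X\in\R^n$, output the label of the nearest lattice point $[X]$.

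For Gaussian $X$, the law of $[X]$ is within total variation distance $O(n/\sqrt N)$ of the law of $x(b)$. This is the local limit theorem for the binomial distribution \cite[Chapter VII]{Pet}, applied to each coordinate. Also, $f(X)\ne f([X])$ only if $X$ lies within distance $\sqrt{n/N}$ of one of fewer than $2^s$ hyperplanes, which has probability at most $2^s\sqrt{n/N}$. For large $C$ these two terms sum to at most $\eps/2$.
\end{proof}

\subsection{Lower bounds}

We use three known results. First, finding a unique marked item among $N$ takes $\Omega(\sqrt N)$ queries \cite{BBBV}. Second, recovering $99\%$ of the bits of an arbitrary $N$-bit string takes $\Omega(N)$ queries. This holds because $Q$ queries identify at most $\frac32\sum_{j\le Q}\binom Nj$ strings with probability $2/3$ \cite{FGGS}, while there are $2^{\Omega(N)}$ strings at pairwise distance above $N/50$. Third, there is a constant $\eps^*>0$ such that learning halfspaces to error $\eps^*$ under the Gaussian distribution on $\R^n$ takes $\Omega(\log n)$ real queries, even with improper hypotheses \cite[Theorem 1.2]{KNW}.

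\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=\min(1/100,\eps^*/4)$.

Let $r=\lfloor\log(1/(2\eps))\rfloor$. The $2^r$ conjunctions that fix the first $r$ variables are halfspaces at pairwise distance at least $4\eps$. Learning one of them finds a marked item among $2^r$, which takes $\Omega(1/\sqrt\eps)$ queries.

For $s\ge2$, every function of the first $\lfloor\log(s-1)\rfloor$ variables is a DNF with at most $s-1$ terms, and hence a network with $s$ neurons. A hypothesis of error at most $1/100$ identifies the target within any family whose truth tables have relative distance above $1/50$. The counting bound above gives $\Omega(s)$ queries.

Finally, apply the Gaussian reduction of Section~\ref{sec:gauss} with $s=1$ and error $\eps^*$. It turns a learner with error $\eps^*/4$ on $n$ bits into a Gaussian learner in dimension $\Omega(n^{1/3})$ with the same number of queries. This gives $\Omega(\log n)$.
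\end{proof}

\section{Conclusion and open problems}

A short linear sketch over any abelian group lets a quantum learner reduce $n$ variables to polylogarithmically many, at a polylogarithmic cost in queries for constant error. As a result, the quantum query complexity of learning networks on the cube to small constant error is polynomially related to $s+\log n$. We leave three questions open.

\begin{enumerate}
\item What is the right polynomial? Could $k\cdot\poly(\log(n/\eps))/\sqrt\eps$ queries suffice in Theorem~\ref{intro:summary}?
\item For a constant number of neurons, can the query bound of Theorem~\ref{thm:networks} be achieved with $\poly(n/\eps)$ gates? Our algorithm searches over moves, over label groups, and over projected hypotheses.
\item A $k$-bit linear sketch gives a $k$-bit one-way communication protocol for $f$ under every partition of the variables. Does Theorem~\ref{intro:summary} hold under this weaker assumption?
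\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ABPSS} P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan. Local correction of linear functions over the Boolean cube. \emph{STOC}, 2024.
\bibitem{ARS} R. Anstee, L. R\'onyai, and A. Sali. Shattering news. \emph{Graphs and Combinatorics}, 18, 2002.
\bibitem{ACLPW} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar, and R. de Wolf. Two new results about quantum exact learning. \emph{Quantum}, 5, 2021.
\bibitem{AGS} S. Arunachalam, A. Grilo, and A. Sundaram. Quantum hardness of learning shallow classical circuits. \emph{SIAM J. Comput.}, 50, 2021.
\bibitem{AS} A. At{\i}c{\i} and R. Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Inf. Process.}, 6, 2007.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74, 2008.
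\bibitem{Bel} A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. \emph{Computational Complexity}, 24, 2015.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{BV} E. Bernstein and U. Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{BH} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305, 2002.
\bibitem{Cha} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113, 2002.
\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
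\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Phys. Rev. A}, 60, 1999.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{GKM} P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. \emph{COLT}, 2012.
\bibitem{HLY} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. \emph{CCC}, 2019.
\bibitem{Jor} S. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 95, 2005.
\bibitem{KOS} A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. \emph{FOCS}, 2002.
\bibitem{KNW} A. Krivcenko, T. Nguyen, and R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.
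\bibitem{KBM} A. Kuzmich, N. Bigelow, and L. Mandel. Atomic quantum non-demolition measurements and squeezing. \emph{Europhys. Lett.}, 42, 1998.
\bibitem{LGM} L. Lewis, D. Gilboa, and J. McClean. Quantum advantage for learning shallow neural networks with natural data distributions. arXiv:2503.20879, 2025.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pet} V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{SSG} W. Salmon, S. Strelchuk, and T. Gur. Provable advantage in quantum PAC learning. \emph{COLT}, 2024.
\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory A}, 13, 1972.
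\bibitem{TV} T. Tao and V. Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.}, 169, 2009.
\end{thebibliography}

\appendix
\section{Supplementary lower bounds}\label{app}

\begin{proposition}
The following hold for halfspaces on $\bits^n$.
\begin{enumerate}
\item[(i)] Learning to error $1/100$ under the uniform distribution takes $\Omega(n)$ classical queries.
\item[(ii)] Under some fixed distribution, learning to error $1/100$ takes $\Omega(n)$ quantum queries.
\item[(iii)] Fix $0<\eta\le1/200$. If $f$ is only promised to be within distance $\eta$ of a halfspace, then finding $h$ with $\dist(f,h)\le1/200$ takes $\Omega(n^{1/4})$ quantum queries.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $n$ is odd, ignoring one variable otherwise. For $w\in\bits^n$, let $D_w(x)=n-2|x\oplus w|$ and $m_w(x)=\mathbf 1[D_w(x)>0]$. In $\pm1$ notation, the degree-one Fourier coefficients of $m_w$ have absolute value at least $\sqrt{2/(\pi n)}$ \cite{OD}, and their signs determine $w$. Suppose $\dist(h,m_w)\le1/100$. By Parseval's identity, the signs of the corresponding coefficients of $h$ give all but at most $2\pi n/100<0.07n$ bits of $w$.

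(i) By the preceding observation, one hypothesis is accurate for at most $2^{n/2}$ of the $2^n$ targets $m_w$. A deterministic learner with $Q$ queries has at most $2^Q$ outputs. Averaging over the learner's randomness gives $2^{Q+n/2}\ge\frac23\,2^n$.

(ii) For $c\in\bits^n$, consider $f_c(x)=\mathbf 1[\sum_i(1+c_i)x_i\ge2]$ under the uniform distribution on the $n$ unit vectors. Its value at the $i$th unit vector is $c_i$, and its other values do not depend on $c$. So a learner recovers $99\%$ of $c$ from queries to $c$, which takes $\Omega(n)$ queries.

(iii) We use Assouad's method with a hybrid argument, as in the example-oracle lower bound of \cite{KNW}. Let $f_w$ be a random function with independent values and
\[
\Pr[f_w(x)=1]=\big(1+e^{-\lambda D_w(x)/\sqrt n}\big)^{-1}.
\]
Then $\E\dist(f_w,m_w)\le\E_xe^{-\lambda|D_w(x)|/\sqrt n}=O(1/\lambda+1/\sqrt n)$. For a large constant $\lambda=\lambda(\eta)$ and large $n$, we have $\dist(f_w,m_w)\le\eta$ with probability at least $0.99$. A learner therefore yields a guess for $w$ whose expected fraction of wrong bits is at most $1/3+0.01+0.07<0.42$.

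Let $w,w'$ differ in one bit. The probability of each value at each $x$ changes by a factor of at most $e^{2\lambda/\sqrt n}$. So we can generate $f_{w'}$ from $f_w$ by flipping each value with conditional probability at most $2\lambda/\sqrt n$. By the hybrid argument \cite{BBBV} and Jensen's inequality, the outputs of a $Q$-query algorithm on $f_w$ and $f_{w'}$ have total variation distance at most $\alpha=2Q(2\lambda/\sqrt n)^{1/2}$. For uniform $w$, each bit is thus guessed wrongly with probability at least $(1-\alpha)/2$. Hence $\alpha\ge0.16$, and $Q=\Omega(n^{1/4})$.
\end{proof}

\end{document}
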